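# THE REPEATED MEDIAN LINE ESTIMATOR BY SORTING ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The repeated median is a line estimator with a 50% breakdown point. Mount and Netanyahu (1991) showed that it can be computed for $n$ points in $O(n)$ space and, with high probability, $O(n\log^2 n)$ time, improving to $O(n\log n)$ under an independence hypothesis. We give elementary proofs of these bounds, using different algorithms. For any $n$ distinct points, assuming exact arithmetic, we obtain: (1) a *deterministic* $O(n\log^2 n)$ algorithm that uses only sorting and a greedy pairing of lines, and (2) a randomized algorithm that takes $O(n\log n)$ time with high probability, with no independence hypothesis and no general range-searching structure. Both use $O(n)$ space and always return the correct answer.

## 1. Introduction

A line fitted to measured data should not be ruined by a minority of bad measurements. Let $p_i=(x_i,y_i)$, $i=1,\dots,n$, be distinct points in the plane, $n\ge2$, and let $s_{ij}$ be the slope of the line through $p_i$ and $p_j$, with $s_{ij}=+\infty$ if $x_i=x_j$. The *repeated median* (RM) line of Siegel (1982) has slope

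$$\theta=\underset{i}{\operatorname{med}}\ m_i,\qquad\text{where}\qquad m_i=\underset{j\ne i}{\operatorname{med}}\ s_{ij}.$$

It tolerates the corruption of almost half of the data. For finite $\theta$ the intercept is the median of the numbers $y_i-\theta x_i$, so the whole problem is to find $\theta$.

The main theorem of Mount and Netanyahu (1991, Theorem 4.3) gives an always correct algorithm that uses $O(n)$ space and, with high probability, $O(n\log^2 n)$ time. Like the related algorithms, it compares $\theta$ with a sequence of test values. Each comparison is easy, and the work lies in choosing the values. Earlier methods do this in three ways.

- *Sampling slopes.* Mount and Netanyahu modify mergesort to draw random slopes from an interval, and then analyze the sample quantiles. The simple algorithm of Matoušek, Mount, and Netanyahu (1998), implemented by Raymaekers (2023), is also of this kind.
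- *Slope selection.* Stein and Werman (1992) and Mount and Netanyahu (1991, Lemma 3.1) obtain $O(n\log^2 n)$ deterministically. They rely on the methods of Cole, Salowe, Steiger, and Szemerédi (1989), which involve parametric search and sorting networks. Later slope selection algorithms use expanders (Katz and Sharir 1993) or cuttings (Brönnimann and Chazelle 1998).
- *Range searching.* Matoušek, Mount, and Netanyahu (1998) reach $O(n\log n)$ expected time on all inputs with the help of range-searching data structures.

None of these tools is needed. We prove the following.

- The main theorem holds in its strongest form: $O(n\log^2 n)$ time in the *worst case* (Theorem 3.2). The proof uses no probability and no separate treatment of degenerate inputs. Its one new step is a greedy choice of at most $n$ slopes whose weighted median is a good test value.
- If only the original high-probability statement is wanted, even that step can be replaced by quickselect (Theorem 4.1).
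- The $O(n\log n)$ bound of Mount and Netanyahu (1991, Theorem 4.5), which assumes that the slopes through each point are independent and identically distributed, has a short proof without that assumption (Theorem 4.4). This part is not needed for the main theorem.

Mount and Netanyahu phrase their two theorems in terms of their *P-Q algorithm*. We establish the same guarantees with simpler procedures, and make no claim about that particular procedure.

As in their paper, an arithmetic operation, a comparison, or a random choice of an index takes unit time, and a median is a low or high median. More generally, we allow $m_i$ to be the $k_i$-th smallest of the slopes $s_{ij}$, $j\neq i$, and $\theta$ to be the $k$-th smallest of the $m_i$, for any given ranks $1\le k_i\le n-1$ and $1\le k\le n$. Values are always counted with multiplicity.

Section 2 proves two known facts about inversions. Section 3 proves the main theorem, Section 4 treats the randomized algorithms, and Section 5 closes with some remarks.

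## 2. General Approach and Basic Facts

Associate with $p_i$ the dual line $\ell_i(t)=x_it-y_i$. Lines $i$ and $j$ exchange their vertical order at $t=s_{ij}$, and never do so if $s_{ij}=+\infty$. We call the finite numbers $s_{ij}$, $i<j$, the *intersection ordinates*.

A *ranking* $u$ assigns the ranks $1,\dots,n$ to the lines, with $u_i$ the rank of line $i$. Let $t^+$ and $t^-$ be the bottom-to-top rankings just to the right and just to the left of $t$. For finite $t$, the ranking $t^\pm$ is found by sorting the keys $(\ell_i(t),\pm x_i)$ lexicographically. For $(-\infty)^+$ and $(+\infty)^-$ the keys are $(-x_i,-y_i)$ and $(x_i,-y_i)$. There are no ties, because the points are distinct.

An *inversion* between two rankings is a pair of lines that they order differently. For $a<b$, the inversions between $a^+$ and $b^-$ are exactly the pairs with ordinate in $(a,b)$. Replacing $a^+$ by $a^-$, or $b^-$ by $b^+$, closes the interval at that finite end.

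### 2.1. Comparing the Estimator with a Test Value

The following test is that of Mount and Netanyahu (1991), built on the inversion counting of Cole *et al.* (1989).

**Lemma 2.1:** Given $t\in[-\infty,+\infty]$, we can decide for each of $m_1,\dots,m_n,\theta$ whether it is less than, equal to, or greater than $t$, in $O(n\log n)$ total time and $O(n)$ space.

**Proof:** Let $t$ be finite. List the lines in the order $(-\infty)^+$ and mergesort them into the order $t^+$. In each merge, a line moves one place for every line of the other half with which it is inverted. Hence the total distance moved by line $i$ is the number of $j\neq i$ with $s_{ij}\le t$. This number is at least $k_i$ exactly when $m_i\le t$. In turn, $\theta\le t$ exactly when $m_i\le t$ for at least $k$ indices.

Using $t^-$ decides the strict inequalities. For $t=+\infty$ only the strict inequalities need deciding, and $t=-\infty$ is trivial. ■

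### 2.2. Inversions and Displacement

Let $I(u,v)$ be the number of inversions between $u$ and $v$, and let $D(u,v)=\sum_i|u_i-v_i|$. The next inequalities are due to Diaconis and Graham (1977). We include the standard proof.

**Lemma 2.2:** $I(u,v)\le D(u,v)\le 2I(u,v)$.

**Proof:** Bubble sort turns $u$ into $v$ by $I(u,v)$ exchanges, each of which changes two ranks by one. This gives the second inequality.

For the first, consider an inversion with $u_i<u_j$ and $v_i>v_j$. If $u_j\le v_i$, then $u_j\in(u_i,v_i]$, so each $i$ has at most $\max(v_i-u_i,0)$ such partners $j$. Otherwise $v_i\in(v_j,u_j)$, so each $j$ has at most $\max(u_j-v_j,0)$ such partners $i$. These bounds add up to $D(u,v)$. ■

## 3. A Deterministic Algorithm

The algorithm is a binary search over the intersection ordinates.

```
function Repeated_Median;
begin
    a := −∞;  b := +∞;
    while the rankings a⁺ and b⁻ differ do begin
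        t := Test_Value(a, b);
        compare θ with t;                     (* Lemma 2.1 *)
        if θ = t then return(t);
        if θ < t then b := t else a := t
    end;
    return(+∞)
end;
```

To define Test_Value, put $u=a^+$ and $v=b^-$. Call the half-integers $\frac32,\frac52,\dots,n-\frac12$ *gaps*, and let $J_i$ be the interval of the $|u_i-v_i|$ gaps between $u_i$ and $v_i$. Call $J_i$ *rising* if $u_i<v_i$ and *falling* if $u_i>v_i$. The number of lines below a gap is the same in both rankings, so

$$\text{every gap lies in equally many rising and falling intervals.}\tag{$*$}$$

While some interval is nonempty, repeat the following step.

> Take the lowest gap that is still in some interval. By $(*)$, a rising interval $J_i$ and a falling interval $J_j$ both begin there. Let $K=J_i\cap J_j$, the shorter of the two. Record the ordinate $s_{ij}$ with weight $|K|$, and delete $K$ from both $J_i$ and $J_j$.

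The step preserves $(*)$ and empties an interval, so it is performed at most $n$ times. Test_Value returns a *weighted median* $t$ of the records. This is a recorded value such that the records with $s_{ij}\le t$, and also those with $s_{ij}\ge t$, carry at least half of the total weight.

Keep the rising and the falling intervals in two heaps, keyed by lowest gap, and find $t$ by sorting. The procedure then takes $O(n\log n)$ time and $O(n)$ space.

**Lemma 3.1:** Suppose that $(a,b)$ contains $N\ge1$ intersection ordinates. Then $a<t<b$, and each of $(a,t]$ and $[t,b)$ contains at least $N/8$ of them.

**Proof:** Write $D=D(u,v)$, so that $D\ge N$ by Lemma 2.2. Each step deletes twice its weight in gaps, so the total weight is $D/2$. For a record $(i,j,K)$ and a gap $g\in K$ we have

$$u_i<g<u_j\qquad\text{and}\qquad v_j<g<v_i .$$

Thus every recorded pair is an inversion, and its ordinate lies in $(a,b)$. In particular $t$ does.

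Let $z=t^+$, and consider a record with $s_{ij}\le t$. Its two lines have crossed, so $z_i>z_j$. For each $g\in K$ it follows that $z_i>g$ or $z_j<g$. That is, *one of the two lines passes the gap $g$ in going from $u$ to $z$.*

The sets $K$ recorded with any one line are disjoint, so no passage of a line through a gap is counted twice. There are $D(u,z)$ passages in all, and the records considered have weight at least $D/4$. Hence $D(u,z)\ge D/4$. By Lemma 2.2, the number of ordinates in $(a,t]$ is

$$I(u,z)\ \ge\ D(u,z)/2\ \ge\ D/8\ \ge\ N/8 .$$

For $[t,b)$, take $z=t^-$. A record with $s_{ij}\ge t$ has $z_i<z_j$, so $z_i<g$ or $z_j>g$ for each $g\in K$. The same count gives $D(z,v)\ge D/4$, and so $I(z,v)\ge N/8$. ■

**Theorem 3.2:** The RM estimator of any $n$ distinct points can be computed deterministically in $O(n\log^2 n)$ time and $O(n)$ space.

**Proof:** The search maintains that $a<\theta<b$ or $\theta=b=+\infty$. A finite $\theta$ is an intersection ordinate, so if none remains in $(a,b)$ then $\theta=+\infty$. The output is therefore correct.

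By Lemma 3.1, each stage discards at least an eighth of the ordinates in $(a,b)$. So there are at most $1+\log_{8/7}\binom n2$ stages, each using $O(n\log n)$ time and $O(n)$ space. ■

This completes the proof of the main theorem.

## 4. Randomized Algorithms

### 4.1. A Random Test Value

We now search among the numbers $m_i$ themselves. Keep a set $C$ of candidates, initially $\{1,\dots,n\}$. To *prune at $t$*, apply Lemma 2.1 and proceed as follows.

- If $\theta=t$, stop and return $t$.
- If $\theta>t$, remove from $C$ every $i$ with $m_i\le t$.
- If $\theta<t$, remove from $C$ every $i$ with $m_i\ge t$.

An index with $m_i=\theta$ is never removed. The rank of $\theta$ among the candidates is always known: it is $k$ minus the number of indices removed as too small.

The simplest rule is to pick $i\in C$ uniformly at random, compute $m_i$ by sorting its slopes, prune at $m_i$, and repeat. This is Hoare's (1961) FIND. Mount and Netanyahu (1991, Section 4.2) mention sampling a single line and set it aside, but it already attains their bound.

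**Theorem 4.1:** This algorithm returns $\theta$ and uses $O(n)$ space. For every fixed $c>0$, it takes $O(n\log^2 n)$ time with probability at least $1-n^{-c}$.

**Proof:** Order $C$ by the values $m_i$, breaking ties arbitrarily. With probability at least $1/2$, the chosen index has at most $3|C|/4$ candidates on each side, and at most one side survives. Setting $|C|=0$ on termination, each stage therefore multiplies the expected value of $|C|$ by at most $7/8$.

By Markov's inequality, the algorithm is still running after $T$ stages with probability at most $n(7/8)^T$. Take $T=\lceil(c+1)\log_{8/7}n\rceil$. Each stage uses $O(n\log n)$ time and $O(n)$ space. ■

### 4.2. Faster Contraction

To finish in a constant number of stages, we compute $m_i$ for a whole sample of candidates, following the plan of Matoušek, Mount, and Netanyahu (1998). The sampling idea of Floyd and Rivest (1975) is used twice, once for $\theta$ and once for each sampled $m_i$.

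Let $S$ be a multiset of $M$ elements of $(-\infty,+\infty]$, let $\sigma$ be its $h$-th smallest element, and let $q$ be a positive integer. Draw $q^3$ elements of $S$ independently and uniformly, and let $G(t)$ be the fraction of them that are at most $t$. With $p=h/M$ and $t$ ranging over $[-\infty,+\infty]$, put

$$a=\min\{t:G(t)\ge p-1/q\},\qquad b=\min\{t:G(t)\ge p+1/q\},$$

where $b=+\infty$ if the second set is empty. We call $[a,b]$ a *$q$-bracket* for $\sigma$. It is found by sorting the sample. It is *good* if $a\le\sigma\le b$ and at most $4M/q$ elements of $S$ lie in $(a,b)$.

Fix $q=\lceil n^{1/12}\rceil$ and $r=q^3$, so that $r^4=O(n)$. One stage of the algorithm has three steps.

(1) Draw $r$ indices from $C$, independently and uniformly.

(2) For each drawn $i$, form an $r$-bracket $[a_i,b_i]$ for $m_i$ in the multiset $\{s_{i1},\dots,s_{in}\}$. Here $s_{ii}=+\infty$, which does not affect the $k_i$-th smallest element. Compute the values $m_i$ by Lemma 4.2 below.

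(3) From these $r$ values form a $q$-bracket for $\theta$ in $\{m_i:i\in C\}$, and prune at both of its ends.

If 25 stages pass without an answer, run the algorithm of Section 3.

Step (2) draws $r^4=O(n)$ slopes in all. The values $m_i$ are then extracted by the slab method of Dobkin and Lipton (1976).

**Lemma 4.2:** Given the $r$ brackets of step (2), we can compute $r$ values in $O(n\log n)$ time and $O(n)$ space, each of which equals the corresponding $m_i$ if its bracket is good.

**Proof:** Through each drawn point $p_i$ draw the lines of slopes $a_i$ and $b_i$, omitting infinite slopes. Mark on the $x$-axis the coordinates of the drawn points and of the crossings of these lines. This divides the axis into $O(r^2)$ pieces, each a point or an open interval.

Over one piece the lines keep a fixed vertical order, ties included. They divide the part of the plane over that piece into $O(r)$ *cells*, namely the portions of the lines and the regions they separate. Sort the lines over each piece, and put each data point in its cell by two binary searches. There are $O(r^3)$ cells, and the time is $O((r^3+n)\log n)$.

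For a drawn $i$, the cell of $p_j$ determines the sign of $x_j-x_i$ and the position of $p_j$ relative to the lines through $p_i$. It therefore determines how $s_{ij}$ compares with $a_i$ and with $b_i$. Test one point of each nonempty cell against each drawn $i$, in $O(r^4)$ total time. This tells us how many $s_{ij}$ are at most $a_i$, how many are less than $b_i$, and which cells hold those in $(a_i,b_i)$.

If the first count is at least $k_i$, return $a_i$. Otherwise, if the second is less than $k_i$, return $b_i$. For a good bracket these answers are correct.

In the remaining case $m_i$ has a known rank among the slopes in $(a_i,b_i)$. If there are at most $4n/r$ of these, list them, sort them, and return $m_i$. If there are more, the bracket is bad and we return $0$. At most $4n$ slopes are listed altogether. ■

### 4.3. Probability of Failure

We use the inequality of Hoeffding (1963): in $s$ independent trials with a common success probability, the fraction of successes differs from that probability by more than $\delta$ with probability at most $2e^{-2s\delta^2}$.

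**Lemma 4.3:** For any positive integer $q$, a $q$-bracket in a multiset of size $M$ is good with probability at least $1-2Me^{-2q}$.

**Proof:** Let $F(t)$ be the fraction of $S$ that is at most $t$. Both $F$ and $G$ jump only at elements of $S$. By Hoeffding's inequality and a union bound, $|F-G|\le1/q$ everywhere with the stated probability. Suppose that this holds.

Since $F(\sigma)\ge p$, we have $G(\sigma)\ge p-1/q$, and so $a\le\sigma$. Either $b=+\infty$ or $F(b)\ge G(b)-1/q\ge p$, and in both cases $\sigma\le b$. Finally, $F(a)\ge p-2/q$, while $F(t)<p+2/q$ for all $t<b$. Hence at most $4M/q$ elements lie in $(a,b)$. ■

**Theorem 4.4:** For any $n$ distinct points, the algorithm of Subsection 4.2 returns $\theta$ in $O(n)$ space and $O(n\log^2 n)$ worst-case time. It takes $O(n\log n)$ time with probability $1-\exp(-\Omega(n^{1/12}))$, and hence also in expectation.

**Proof:** Pruning never gives a wrong answer, and every stage uses $O(n\log n)$ time and $O(n)$ space. By Theorem 3.2, it remains only to bound the probability that 25 stages do not suffice. We may assume that $n$ is large enough that $q\ge16$.

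Each stage uses fresh samples. By Lemma 4.3, with probability at least $1-2(r+1)ne^{-2q}$ it computes its $r$ values correctly and forms a good bracket for $\theta$. Such a stage either stops or multiplies $|C|$ by at most $4/q\le q^{-1/2}$.

After 25 such stages without stopping we would have $|C|\le nq^{-25/2}<1$, which is impossible. The failure probability is therefore at most $50(r+1)ne^{-2q}=\exp(-\Omega(n^{1/12}))$. ■

## 5. Discussion

The proof of Theorem 3.2 rests on one observation: when two lines that start on opposite sides of a gap have crossed, one of them has passed the gap. Testing at a weighted median of a few intersections is an old idea, found in Cole (1987) and Katz and Sharir (1993), where the intersections come from a sorting network or an expander. The greedy pairing is akin to the sorting of a permutation by transpositions of total length $D/2$, studied by Petersen and Tenner (2015). We know of no earlier use of it to split the vertices of an arrangement, as in Lemma 3.1.

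That lemma makes no reference to the RM estimator. With $O(\log n)$ comparisons and $O(n\log^2 n)$ further time, it locates any intersection ordinate that can be compared with a test value. The Theil–Sen median slope is one example.

The algorithms of Section 3 and Subsection 4.1 have no parameters to tune. The constants in Theorem 4.4 are large, having been chosen to keep the proof short, and we report no experiments. We leave open whether $O(n\log n)$ time can be achieved deterministically.
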